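# Sharp Measurement Bounds for Efficient Unlimited Sampling with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many noisy Gaussian modulo measurements an efficient algorithm needs when it is told which measurements were folded. Let the signal have length $n$, sparsity $s$, and amplitude $\gamma$ in units of the folding period. For $s=n$ and $\gamma\ge\sqrt n\log n$, we prove a sharp computational threshold at $\sqrt{2\pi}\,\gamma n$ measurements under a standard lattice assumption, although $O(n\log\gamma)$ measurements determine the signal. For sparse signals, we give a hard-thresholding algorithm that uses $\gamma\min\{\gamma^2s,s^2,n\}$ measurements up to a logarithm, and a statistical query lower bound that matches up to logarithms. Recording the direction of each fold lowers the cost to $\gamma s$. More generally, $K$ comparators lower it to $\gamma s/K$, which is optimal for all polynomial-time algorithms up to subpolynomial factors under the same assumption.**

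***Index Terms*—Modulo-compressed sensing, side information, hard thresholding, continuous learning with errors, statistical queries**

## I. Introduction

A self-reset analog-to-digital converter (SR-ADC) avoids clipping by recording its input modulo a fixed period [1]. With the period scaled to one, its response is

$$\mathcal M(t)=t-\lfloor t+1/2\rfloor .$$

Modulo-compressed sensing asks for an $s$-sparse vector $x\in\mathbb R^n$ given the $m$ values $\mathcal M(Ax+w)$, where $w$ is noise. The case that motivates the hardware is a signal far larger than the period, so that nearly every measurement folds.

Early algorithms allowed two periods [2], used a signal prior [3], or solved a mixed-integer program [4]. Joseph [5] proposed a fast hard-thresholding method and observed that an amplitude comparator can reveal the set $\mathcal I$ of folded measurements. That work compared three scenarios experimentally (known $\mathcal I$, known $|\mathcal I|$, and neither) and raised the question of exact measurement bounds. Its guarantee applies only when fewer than half of the measurements fold. Abdalla et al. [6] proved that random folded measurements determine the signal stably with an overhead logarithmic in the amplitude, but noted that they knew of no recovery algorithm. Related methods for clipped or truncated data [7], [8], [9] concern mainly the case in which a constant fraction of the measurements is in range.

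Without side information, the Gaussian problem is continuous learning with errors (CLWE), which at large amplitude is as hard as worst-case lattice problems [10], [11]. Noise is essential here, since lattice reduction handles exponentially small noise [12]. These hardness results do not cover the comparator. Indeed, known $\mathcal I$ makes the problem tractable once $m$ is a large enough polynomial. We locate this transition. Our contributions are as follows.

- *Recovery at every amplitude:* We give an efficient algorithm that uses either $\mathcal I$ or $K$ comparators and attains the error rate of linear compressed sensing.
- *A sharp threshold:* We show that CLWE remains hard with this side information. At large amplitude, known $\mathcal I$ does not help any efficient algorithm to succeed until about $s$ measurements have escaped folding. For $s=n$, this fixes the threshold including its constant. We also prove the tradeoff $Km\approx\gamma s$ for comparators.
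- *The cost of an unsigned flag:* For sparse signals, we prove a statistical query bound showing that the cubic dependence on amplitude, or the quadratic dependence on sparsity, is necessary in that model when only $\mathcal I$ is known.

Overall, the results show that the value of the comparator is computational, and they quantify it.

## II. Modulo Compressed Sensing with Side Information

Let $x\in\mathbb R^n$ satisfy $\|x\|_0\le s$ and $\|x\|\le\gamma$, where $\gamma\ge1$. We observe the rows $a_i$ of $A$ and

$$y_i=\mathcal M(t_i),\qquad t_i=a_i^\top x+w_i,\qquad i=1,\dots,m. \tag{1}$$

Here $a_i\sim\mathcal N(0,I_n)$ and $w_i\sim\mathcal N(0,\sigma^2)$ are independent, and $0\le\sigma\le1$. The parameters $s,\gamma,\sigma$ are known. Rescaling $x$ by $\sqrt m$ gives the normalization of [5]. We write $S=s\log(en/s)$, and $C,c$ denote positive absolute constants.

The folded set is $\mathcal I=\{i:|t_i|>1/2\}$. Besides the scenarios of [5], we consider *$K$ comparators*, which reveal the position of each $t_i$ relative to $K$ thresholds fixed in advance. The thresholds $\pm1/2$ reveal $\mathcal I$ and the direction of each fold. For $2\le K\le2\gamma$, our algorithm uses the thresholds

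$$j\Delta\pm1/2,\qquad 0\le j<J,\qquad J=\lfloor K/2\rfloor,\quad\Delta=\lfloor\gamma/J\rfloor. \tag{2}$$

An algorithm *succeeds* if, for every admissible $x$, it returns $\hat x$ with $\|\hat x-x\|\le1/4$ with probability at least $2/3$.

Our algorithm has two stages, which use separate halves of the measurements. Let $\mathcal P_s$ retain the $s$ entries of largest magnitude, and let $\mathcal T(v)=\mathcal P_s(v)/\|\mathcal P_s(v)\|$.

The first stage builds a list of candidates. Let $U$ index the measurements whose value $t_i$ is revealed. These are the unfolded ones or, with comparators, those lying in a window $[j\Delta-1/2,j\Delta+1/2]$. Put $k=|U|-1$ and $B=Q^\top A_U$, where the $k$ columns of $Q$ are orthonormal and orthogonal to $t_U$. The rows of $B$ are nearly orthogonal to $x$, as in negative-spike sparse principal component analysis [13]. We therefore use the truncated power iteration [14]

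$$z\leftarrow\mathcal T\left(z-k^{-1}B^\top Bz\right). \tag{3}$$

We run $\lceil\log_2\gamma\rceil+1$ iterations from each signed coordinate vector and from $\mathcal T(A_U^\top t_U)$. With comparators, we also start from $\mathcal T(A^\top\operatorname{sign}t)$. The last two starts are linear estimators of the kind studied in [15]. To the outputs we add $\pm\mathcal P_s(v)$, where $v$ is a unit vector minimizing $\|Bv\|$. The list $\mathcal L$ consists of zero and the multiples of these vectors by $1,\dots,\lfloor\gamma\rfloor$. Undefined vectors are discarded.

The second stage uses the folded values. For a candidate $z$, put $\theta_i=2\pi(y_i-a_i^\top z)$. Each of the following steps uses a fresh quarter of this stage's measurements.

1. Select $z\in\mathcal L$ maximizing $\sum_i\cos\theta_i$.
2. Update
$$z\leftarrow\mathcal P_s\left(z+\frac{\sum_i a_i\sin\theta_i}{2\pi\sum_i\cos\theta_i}\right). \tag{4}$$
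3. If $\sigma$ is below a small absolute constant $\sigma_0$, estimate $x-z$ from $\mathcal M(y-Az)$ by the corruption-tolerant $\ell_1$ program of [16]. Add the estimate to $z$ and apply $\mathcal P_s$.
4. Apply (4) again and return the result.

One iteration of (3) costs $O(kn)$ operations, and the total cost is polynomial in $m,n,\gamma$.

## III. Theoretical Guarantees

The guarantee in [5] requires $\|Ax+v\|^2\ge(1-\delta)(\|x\|^2+\|v\|^2)$ for all $2s$-sparse $x$ and all integer vectors $v$ with at most $2|\mathcal I|$ nonzero entries. No matrix has this property when $2|\mathcal I|\ge m$: take $x$ large and let $v$ be the rounding of $-Ax$. The following result has no such restriction.

**Theorem 1.** *Fix an admissible $x$. Suppose that either $\mathcal I$ is known and*

$$m\ge C\gamma\min\{\gamma^2S,\ sS,\ n\}, \tag{5}$$

*or the comparators (2) are used and*

$$m\ge C\left(\gamma S/K+\log\gamma\right). \tag{6}$$

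*Then, with probability at least $1-e^{-5S}$, the algorithm returns $\hat x$ with $\|\hat x-x\|\le C'\sigma\sqrt{S/m}$, where $C'$ is an absolute constant.*

*Proof.* See Appendix A. □

Our main lower bound uses the following assumption. As is customary for CLWE, we describe algorithms over the reals.

**Assumption 1** (CLWE). *Fix $c_0>0$ and put $\beta=d^{-c_0}$. Let $\vartheta$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Consider polynomially many pairs $(b,\mathcal M(b^\top\vartheta+e))$, with fresh $b\sim\mathcal N(0,I_d)$ and $e\sim\mathcal N(0,\beta^2)$ in each pair. For every $c_0$, every polynomial-time algorithm has advantage $d^{-\omega(1)}$ in distinguishing them from pairs whose second entry is uniform and independent of $b$.*

An efficient distinguisher would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors [10]. See [11] for a classical reduction from learning with errors.

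**Theorem 2.** *Suppose Assumption 1 holds, and fix $0<\varepsilon<1/2$. Let the parameters be efficiently computable functions of $n$, with $s\ge n^\varepsilon$ and with $m,\gamma,K,1/\sigma$ polynomially bounded. No polynomial-time algorithm succeeds for all large $n$ in either of the following cases.*

*(a) The set $\mathcal I$ is known, $\gamma\ge\sqrt s\log n$, and*

$$m\le(1-\varepsilon)\sqrt{2\pi}\,\gamma s.$$

*(b) The count $|\mathcal I|$ and the outputs of $K\ge0$ arbitrarily placed comparators are known, $\gamma\ge n^\varepsilon$, and $Km\le\gamma s\,n^{-\varepsilon}$.*

*Proof.* See Appendix B. □

The case $K=0$ is essentially the result of [10]. The difficulty in (a) is that a reduction cannot tell whether a CLWE sample was folded. Declaring every sample folded is correct only with exponentially small probability. We instead replace the folded rows by indistinguishable rows that lose information about $x$ inside the kernel of the unfolded rows. This adapts the lossy-matrix idea of [17], using rows related to the homogeneous CLWE distribution of [10].

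**Corollary 1** (Sharp threshold). *Let $\mathcal I$ be known, $s=n$, $\sqrt n\log n\le\gamma\le n^{O(1)}$, and $n^{-O(1)}\le\sigma\le1$. Under Assumption 1, for every fixed $0<\varepsilon<1/2$, polynomial-time recovery is possible with $(1+\varepsilon)\sqrt{2\pi}\,\gamma n$ measurements and impossible with $(1-\varepsilon)\sqrt{2\pi}\,\gamma n$.*

*Proof.* Impossibility is Theorem 2(a). For recovery, give a fraction $1-\varepsilon/4$ of the measurements to the first stage. Each is unfolded with probability at least $(1-o(1))/(\sqrt{2\pi}\gamma)$. Hence $k\ge(1+\varepsilon/2)n$ with probability $1-o(1)$. By (11) in Appendix A, the list then contains a point within $O_\varepsilon(1)$ of $x$ with probability $1-o(1)$. Since $\gamma\to\infty$, the remaining $\varepsilon m/4$ measurements satisfy Lemma 1. □

For sparse signals, (5) can be much larger than $\gamma s$. We show that this excess is necessary in the statistical query model [18], without any hardness assumption.

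**Definition 1** (Statistical queries). *A statistical query algorithm with sample parameter $m$ adaptively submits functions of one measurement, including its row and side information, with values in $[0,1]$. A query of mean $\mu$ may be answered by any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$.*

**Theorem 3.** *Let $\sigma>0$, and suppose that such an algorithm succeeds with $q\ge1$ queries. Put $L=C\log(2qm\gamma/\sigma)$ and assume $s\ge17L^2$. If its side information is membership in $\mathcal I$, then*

$$m\ge cL^{-2}\,\gamma\min\{\gamma^2s,\ s^2,\ n\}.$$

*If it uses $K\ge1$ arbitrarily placed comparators, then $m\ge cL^{-3}\gamma s/K$.*

*Proof.* See Appendix C. □

## IV. Comparison of the Scenarios

Table I collects the bounds, each under the hypotheses of its theorem.

**TABLE I.** Number of measurements. The columns for Theorems 1 and 3 omit logarithmic factors.

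| Side information | Sufficient (Thm. 1) | Necessary, polynomial time (Thm. 2) | Necessary, statistical queries (Thm. 3) |
|---|---|---|---|
| None, or $\lvert\mathcal I\rvert$ | – | superpolynomial | – |
| $\mathcal I$ | $\gamma\min\{\gamma^2s,s^2,n\}$ | $(1-\varepsilon)\sqrt{2\pi}\gamma s$ | $\gamma\min\{\gamma^2s,s^2,n\}$ |
| $\mathcal I$ and directions | $\gamma s$ | $\gamma s\,n^{-\varepsilon}$ | $\gamma s$ |
| $K$ comparators | $\gamma s/K$ | $\gamma s\,n^{-\varepsilon}/K$ | $\gamma s/K$ |

With unlimited computation, $O(s\log(en\gamma/s))$ measurements suffice without side information. This follows by applying Lemma 1 to a $1$-net of the signal class, and agrees with [6]. Thus the polynomial dependence on $\gamma$ is entirely computational. The threshold in Corollary 1 is where a spectral method based on the flags starts to work (compare [19]). The folded values determine $x$ much earlier, but they cannot lower that threshold for an efficient algorithm.

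The direction of a fold can be worth a polynomial factor. For example, when $s=\sqrt n$ and $\gamma\ge n^{1/4}$, the bounds in Theorems 1 and 3 scale as $\gamma n$ with $\mathcal I$ alone and as $\gamma\sqrt n$ with directions.

The results have three limitations. Theorem 1 concerns a fixed signal and Gaussian noise. The sharp constant is proved only for $\gamma\ge\sqrt s\log n$; for smaller polynomial amplitudes, Theorem 2(b) with $K=2$ loses a factor $n^\varepsilon$. Finally, the lower bound beyond $\gamma s$ is proved only for statistical queries, whereas our algorithm works with the samples themselves.

## V. Conclusion

We found the number of Gaussian modulo measurements needed for efficient recovery with comparator information. For dense signals of large amplitude and known $\mathcal I$, the transition occurs when $n$ measurements escape folding. With $K$ comparators, the efficiently recoverable amplitude is about $Km/s$, while the identifiable amplitude is exponential in $m/s$. It remains open to extend the sparse bound of Theorem 3 to all polynomial-time algorithms.

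## Appendix

### A. Recovery

Here "whp" means with failure probability at most $e^{-10S}$. Fewer than 100 such events are used. Let $\|v\|_*$ be the largest Euclidean norm of at most $2s$ entries of $v$. For $s$-sparse $x$, restriction to the two supports gives $\|\mathcal P_s(v)-x\|\le2\|v-x\|_*$. Consequently, for an $s$-sparse unit vector $u$ and $\alpha>0$,

$$\|\mathcal T(\alpha u+v)-u\|\le4\|v\|_*/\alpha. \tag{7}$$

We use three standard Gaussian facts [20], in which $G$ is a standard Gaussian $k\times n$ matrix.

- A centered Gaussian vector with covariance at most $I$ has $\|\cdot\|_*\le C\sqrt S$ whp.
- If $k\ge CS$, then $G/\sqrt k$ has restricted isometry constant $\delta\le C\sqrt{S/k}$ of order $4s$ whp.
- We have $\sigma_{\min}(G)\ge\sqrt k-\sqrt n-\eta$ with probability at least $1-e^{-\eta^2/2}$.

We also use [16, Theorem 1.1]. There is a constant $\alpha_0>0$ such that, for $k<n$, the following holds with probability $1-Ce^{-ck}$. Whenever $\|z\|_0\le\alpha_0k/\log(en/k)$, $\|f\|_0\le\alpha_0k$, and $\|w\|\le\eta\sqrt k$, a convex program recovers $z$ from $Gz+f+w$ with error at most $C\eta$. If $k\ge n$, we first append independent Gaussian columns.

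**Lemma 1.** *For every $r\ge1$ there is $C_r$ with the following property. Let $\mathcal L$ be a fixed list of $s$-sparse vectors, one of which is within $r$ of $x$. With four blocks of $m'\ge C_r(S+\log|\mathcal L|)$ measurements, the second stage has error at most $C\sigma\sqrt{S/m'}$, except with probability $50e^{-10S}$.*

*Proof.* For a candidate $z$, write $x-z=e\,u$ with $e\ge0$ and $\|u\|=1$. Modulo $2\pi$, we may take $\theta_i=2\pi(e\,a_i^\top u+w_i)$. Therefore

$$\mathbb E\cos\theta_i=\kappa(z):=\exp\left(-2\pi^2(e^2+\sigma^2)\right).$$

By Hoeffding's inequality and a union bound, the selected candidate has $\kappa(z)\ge\frac12\exp(-2\pi^2(r^2+1))$ whp.

Let $\Pi=I-uu^\top$. Before thresholding, the error in (4) is

$$\frac{u\sum_i(a_i^\top u\sin\theta_i-2\pi e\cos\theta_i)+\sum_i\Pi a_i\sin\theta_i}{2\pi\sum_i\cos\theta_i}.$$

The terms of the first sum are centered, by Gaussian integration by parts, and have subexponential norm at most $C(e+\sigma)$. Given the $\theta_i$, the second sum is centered Gaussian with covariance $\Pi\sum_i\sin^2\theta_i$, and $\sum_i\sin^2\theta_i\le Cm'(e+\sigma)^2$ whp. The denominator is at least $\pi m'\kappa(z)$ whp. By Bernstein's inequality and the first Gaussian fact, the new error is whp at most

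$$C\kappa(z)^{-1}(e+\sigma)\sqrt{S/m'}. \tag{8}$$

For large $C_r$, Step 2 thus leaves $e\le\sigma_0$.

If $\sigma\ge\sigma_0$, we already have $e\le\sigma$. Otherwise, $\mathcal M(y-Az)=A(x-z)+w+f$, where each $f_i$ is independently nonzero with probability at most $8\sigma_0^2$. Choose $8\sigma_0^2\le\alpha_0/2$. Then $\|f\|_0\le\alpha_0m'$ and $\|w\|\le2\sigma\sqrt{m'}$ whp, so Step 3 leaves $e\le C\sigma$. In both cases $\kappa(z)\ge c$, and (8) applied to Step 4 proves the claim. □

*Proof of Theorem 1.* Since $\log|\mathcal L|\le C(S+\log\gamma)$, it suffices to find a candidate within an absolute constant of $x$. Put $R=\|x\|$. If $R<128$, zero is such a candidate. Otherwise, let $u=x/R$, $\Pi=I-uu^\top$, and $\tau^2=R^2+\sigma^2\le2R^2$.

A unit interval centered in $[0,R]$ contains $t_i$ with probability at least $c/R$. At least $RJ/\gamma$ of the windows (2) are centered there. Hence, whp, $k\ge cm/\gamma$ with known $\mathcal I$, and $k\ge cmK/\gamma$ with comparators. In both cases $k\ge CS$.

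Given $t$, the rows are independent with

$$a_i\sim\mathcal N\left(t_ix/\tau^2,\ I-xx^\top/\tau^2\right). \tag{9}$$

Multiplication by $Q^\top$ removes their means. Thus $B=G\Pi+\xi u^\top$, where $G$ is standard Gaussian and $\xi\sim\mathcal N(0,\sigma^2\tau^{-2}I_k)$. Whp, $\|\xi\|\le2\sqrt k/R$ and $\delta\le C\sqrt{S/k}\le1/32$.

Let $z$ be an $s$-sparse unit vector with $\alpha=u^\top z>0$, and let $v$ be a $2s$-sparse unit vector. The vectors $\Pi v$ and $\Pi z$ have a joint support of size at most $4s$. Expanding $B$ gives

$$\left|k^{-1}v^\top B^\top Bz-v^\top\Pi z\right|\le(\delta+4/R)\|\Pi z\|+5\alpha/R.$$

Since $z-\Pi z=\alpha u$, inequality (7) shows that the next iterate satisfies

$$\|z^+-u\|\le4(\delta+4/R)\|\Pi z\|/\alpha+20/R. \tag{10}$$

If $\|z-u\|\le1$, then $\alpha\ge1/2$, so $\|z^+-u\|\le\frac12\|z-u\|+20/R<1$. After $\lceil\log_2\gamma\rceil$ or more such iterations, the distance is at most $41/R$. Multiplication by $\lfloor R\rfloor$ gives a candidate within 42 of $x$.

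We next examine the starting points. Let $\varphi$ be a function of $t$ with $\varphi^\top t>0$. By (9), $A^\top\varphi$ is conditionally Gaussian with mean $(R\varphi^\top t/\tau^2)u$ and covariance at most $\|\varphi\|^2I$. Therefore, whp,

$$\|\mathcal T(A^\top\varphi)-u\|\le CR\sqrt S\,\|\varphi\|/(\varphi^\top t).$$

There are four cases.

*Comparators.* For $\varphi=\operatorname{sign}t$, we have $\varphi^\top t\ge cRm$ whp. The starting distance is at most $C\sqrt{S/m}\le1$.

*Known $\mathcal I$ and $m\ge C\gamma^3S$.* Take $\varphi_i=t_i\mathbf 1\{i\in U\}$. Counting the indices with $1/4\le|t_i|\le1/2$ gives $\varphi^\top t=\|\varphi\|^2\ge cm/R$ whp. The starting distance is at most $C\sqrt{R^3S/m}\le1$.

*Known $\mathcal I$ and $m\ge C\gamma sS$.* If $R\le128\sqrt s$, then $R^3\le128^2\gamma s$ and the previous start works. Otherwise, some signed coordinate vector has $\alpha\ge1/\sqrt s$. Since now $\delta\le1/(32\sqrt s)$, one application of (10) brings it within distance 1.

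*Known $\mathcal I$ and $m\ge C\gamma n$.* A unit minimizer $v$ of $\|Bv\|$ satisfies $\|Bv\|\le\|Bu\|=\|\xi\|$. Hence $\|G\Pi v\|\le2\|\xi\|$. One of $\pm v$ is within $\sqrt2\|\Pi v\|$ of $u$, so

$$\min_\pm\left\|\pm\lfloor R\rfloor\mathcal P_s(v)-x\right\|\le1+12\sqrt k/\sigma_{\min}(G). \tag{11}$$

The right side is bounded whp when $k\ge Cn$. It is $O_\varepsilon(1)$ with probability $1-o(1)$ when $k\ge(1+\varepsilon/2)n$. □

### B. Lattice lower bounds

In both proofs, we suppose that a polynomial-time algorithm succeeds. We support $x$ on the first $s$ coordinates and work in $\mathbb R^s$, since the other columns can be generated independently. Put $d=\lfloor n^{\varepsilon/2}\rfloor$ and $\beta=d^{-c_0}$, where $c_0$ is a sufficiently large constant. The centered Gaussian density with standard deviation $\nu$ in each coordinate is denoted by $\phi_\nu$.

*Proof of Theorem 2(a).* Set

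$$D=\lfloor\varepsilon s/8\rfloor,\qquad\Lambda=(\log n)^{2/3},\qquad\nu=(1-\varepsilon/4)\gamma/\sqrt s .$$

Note that $\nu/\Lambda\to\infty$. We define four experiments. Let $W_j$ be the probability that Experiment $j$ does not abort and the algorithm returns $\hat x$ with $\|\hat x-x\|\le1/4$.

*Experiment 0.* Generate the input in three steps.

1. Draw $x\sim\mathcal N(0,\nu^2I_s)$ and $m$ measurements. Retain only the unfolded set $U$ and $(A_U,y_U)$. Abort if $|U|>(1-\varepsilon/4)s$.
2. Choose a uniformly random orthonormal frame of $d+D$ vectors in $\ker A_U$, and complete it to an orthonormal basis without using $x$. In this basis write $x=(x_1,x_2,x_3)$ and $a=(b,f,g)$, with block sizes $d$, $D$, and $s-d-D$. Abort unless $\|x\|\le\gamma$ and $\|x_3\|\ge\gamma/4$.
3. For each $i\notin U$, draw proposals $(a,t)$ from (1) until $|t|>1/2$, and use $(a,\mathcal M(t))$ as measurement $i$. Abort if $n$ proposals fail for some $i$.

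The algorithm is given the measurements and $\mathcal I=U^c$. Apart from aborts, this is the original model, because Step 3 resamples the folded measurements from their conditional law.

With probability $1-o(1)$, we have $(1-\varepsilon/2)\gamma\le\|x\|\le\gamma$. For such $x$, the binomial variable $|U|$ has mean at most $m/(\sqrt{2\pi}\|x\|)\le(1-\varepsilon/2)s$. So Step 1 aborts with probability $o(1)$. The kernel then has dimension at least $\varepsilon s/4$. With probability $1-o(1)$, the frame captures at most a fraction $1/2+o(1)$ of $\|x\|^2$, so Step 2 does not abort. Step 3 aborts with probability at most $m(2/\gamma)^n$. Hence $W_0\ge2/3-o(1)$.

*Experiment 1.* We change the law of the proposed rows. Draw independent CLWE secrets $\Theta=[\vartheta_1,\dots,\vartheta_D]$ once. For each proposal, draw standard Gaussian $b,g$ and $e\sim\mathcal N(0,\beta^2I_D)$, and put

$$v=\mathcal M(\Theta^\top b+e).$$

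Draw each $f_j$ from $\mathcal N(0,1)$ conditioned on $\mathcal M(\Lambda f_j)=v_j$. This is a one-dimensional discrete Gaussian and can be sampled efficiently. As before, $t=a^\top x+w$.

By Poisson summation, the density of $\mathcal M(\Lambda Z)$ for standard Gaussian $Z$ is uniformly $1+O(e^{-2\pi^2\Lambda^2})=1+n^{-\omega(1)}$. If $v$ were uniform and independent of $b$, the experiment would therefore be within $n^{-\omega(1)}$ of Experiment 0 in total variation.

The whole experiment, including the test $\|\hat x-x\|\le1/4$, can be run efficiently from $mn$ pairs $(b,v)$ without knowing $\Theta$. Replace the coordinates of $v$ by uniform ones, one at a time. A distinguisher for one replacement can generate all the other coordinates itself. Assumption 1 bounds the effect of each of the $D$ replacements by $n^{-\omega(1)}$. Thus $W_1=W_0+o(1)$.

*Experiment 2.* Write $x_2=\Lambda h+r$ with $h\in\mathbb Z^D$ and $r\in[0,\Lambda)^D$. Let $\bar x$ be $x_1+\Theta h$ rounded to $\beta\mathbb Z^d$. Since $\Lambda f\equiv\Theta^\top b+e\pmod 1$,

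$$a^\top x\equiv b^\top\bar x+f^\top r+g^\top x_3+\zeta\pmod1,$$

where $\zeta=b^\top(x_1+\Theta h-\bar x)+e^\top h$.

In every proposal, replace $t$ by $t-\zeta$, both in the acceptance test and in the measurement. The noise $w$ is independent of $(a,\zeta)$. The total variation cost per proposal is therefore at most

$$\mathbb E|\zeta|/\sigma\le\beta\left(\sqrt d+\gamma+\sqrt s\right)/\sigma .$$

This is $o(1/(mn))$ for large $c_0$, so $W_2=W_1+o(1)$. Every measurement outside $U$ now has the value

$$y=\mathcal M\left(b^\top\bar x+f^\top r+g^\top x_3+w\right). \tag{12}$$

*Experiment 3.* Accept the first proposal for each $i\notin U$, and still report it as folded. To compare with Experiment 2, condition on $\Theta$ and on Steps 1 and 2. The value $t-\zeta$ contains the independent Gaussian term $g^\top x_3$, whose standard deviation is at least $\gamma/4$. A proposal is thus rejected with probability at most $2/\gamma$. So the law of an accepted proposal is at most $(1-2/\gamma)^{-1}$ times that of an unconditioned one, and

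$$W_2\le(1-2/\gamma)^{-m}W_3\le e^{O(s)}W_3. \tag{13}$$

It remains to bound $W_3$. Let $p(x)$ be the probability that a measurement from (1) is unfolded. The joint density of $(x,U,A_U,y_U)$, for $y_U\in[-1/2,1/2]^U$, is

$$\phi_\nu(x)\,(1-p(x))^{m-|U|}F,\qquad F=\prod_{i\in U}\phi_1(a_i)\,\phi_\sigma(y_i-a_i^\top x).$$

We bound it by $\phi_\nu(x)F$. Summing over $U$ and integrating, the mass of this larger measure on $\{\|x_3\|\ge\gamma/4\}$ is at most

$$\mathbb E\left[(1+p(x))^m\,\mathbf 1\{\|x\|\ge\gamma/4\}\right]\le e^{2m/\gamma}=e^{O(s)}.$$

Given $A_U$ and the basis, $F$ depends on $x$ only through $x_3$. Under the larger measure, $(x_1,x_2)$ therefore has conditional law $\mathcal N(0,\nu^2I)$ given $U,A_U,y_U,x_3$ and the basis.

Fix these variables, together with $\Theta$, the variables $(b,f,g,w)$ of all proposals, and the coins of the algorithm. By (12), the output depends only on $(r,\bar x)$. When $\|x\|\le\gamma$, the vector $\bar x$ lies in a fixed set of $e^{O(d\log n)}$ grid points. If the output is within $1/4$ of $x$, then $h$ is the rounding of $(\hat x_2-r)/\Lambda$. For each $r$, at most $e^{O(d\log n)}$ values of $h$ can therefore contribute to $W_3$.

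Given $r$, the coordinates of $h$ are independent, and each takes any given value with probability at most

$$\frac{\phi_\nu(0)}{\sum_{l\in\mathbb Z}\phi_\nu(r_j+\Lambda l)}\le\frac\Lambda\nu ,$$

because the denominator is $(1+o(1))/\Lambda$. Combining this with (13) and $d\log n=o(s)$ gives

$$W_2\le e^{O(s)}(\Lambda/\nu)^{\lfloor\varepsilon s/8\rfloor}\to0 .$$

This contradicts $W_2\ge2/3-o(1)$. □

*Proof of Theorem 2(b).* Given challenge pairs $(b_i,v_i)$, we simulate the signal $x=(\gamma/2,z)$ with $z\sim\mathcal N(0,(4d/s)I_{s-1})$. This signal is admissible with probability $1-o(1)$.

Write $a_i=(a_{i1},a_i')$. Draw the first column and put $T_i=\gamma a_{i1}/2$. Call $i$ *near* if $T_i$ is within $d$ of a threshold. The expected number of near indices is at most $2Kmd/\gamma=o(s)$. Draw their rows $a_i'$, and let $V\subset\mathbb R^{s-1}$ be the orthogonal complement of those rows.

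Draw the projection $z_0$ of $z$ onto $V^\perp$, and the length $\ell$ of its projection onto $V$. With probability $1-o(1)$, we have $\dim V\ge s/2$ and $\ell^2\ge d$. Choose a uniformly random orthonormal frame $[E,e_0]$ of $d+1$ vectors in $V$. In the CLWE case, define implicitly

$$z=z_0+E\vartheta+\sqrt{\ell^2-d}\,e_0 .$$

By rotational invariance, $z$ has the required Gaussian law, independently of the entries of $A$ drawn so far.

For near indices, $a_i'^\top z=a_i'^\top z_0$ is known, so we generate the measurement and comparator outputs exactly. For the others, put $a_i'=Eb_i+(I-EE^\top)g_i$ with fresh standard Gaussian $g_i$, and

$$y_i=\mathcal M\left(v_i+T_i+a_i'^\top\big(z_0+\sqrt{\ell^2-d}\,e_0\big)+w_i'\right),$$

where $w_i'\sim\mathcal N(0,\sigma^2-\beta^2)$. These rows and values have the law (1). We evaluate their comparators at $T_i$. This is correct unless $|a_i'^\top z+w_i|>d$ for some $i$, an event of probability $o(1)$.

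Run the algorithm for all $m+1$ possible values of $|\mathcal I|$. From each output $(\hat x_1,\hat z)$, form $\hat\vartheta=E^\top\hat z$. In the CLWE case, some $\hat\vartheta$ is within $1/4$ of $\vartheta$ with probability at least $2/3-o(1)$. On a fresh pair, $\cos2\pi(v-b^\top\hat\vartheta)$ then has mean at least $e^{-2\pi^2(1/16+\beta^2)}>1/4$. In the uniform case, its mean is zero for every candidate. Averaging over $n$ fresh pairs distinguishes the two cases with constant advantage, contrary to Assumption 1. □

### C. Statistical query lower bounds

We combine the correlation method of [18] with the Hermite expansion used for single-index models in [21]. Let $H_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and let $L$ be as in Theorem 3.

**Lemma 2.** *Let $u\in\mathbb R^n$ be uniform among vectors with $s\ge16L^2$ nonzero entries, each equal to $\pm1/\sqrt s$. Let $t=Ra^\top u+w$, where $1/2\le R\le\gamma$, and put $\tau^2=R^2+\sigma^2$. Let $Y$ be a function of $t$ and independent randomness, and define*

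$$\lambda_j=\mathbb E\left(\mathbb E[H_j(t/\tau)\mid Y]\right)^2 .$$

*Suppose that $\lambda_j\le2^j\lambda_*$ for all $j\ge2$, and that a measurement can be generated from $(a,Y)$, without knowing $u$, up to total variation $1/(2m)$. If $q$ statistical queries find $u$ within distance $1/2$ with probability $2/3$, then*

$$m\ge c\min\left\{\frac{s}{L\lambda_1},\ \frac{\min\{s^2,n\}}{L^2\lambda_*}\right\}. \tag{14}$$

*Proof.* Put $N=\min\{s,\sqrt n\}$ and $\rho=L/N\le1/4$. For an independent copy $u'$, the variable $s\,u^\top u'$ is a sum of a hypergeometric number of independent signs. Comparison with sampling with replacement [22] gives

$$\mathbb E e^{Nu^\top u'}\le\exp\left((s^2/n)(\cosh(N/s)-1)\right)\le e .$$

Consequently,

$$\mathbb P\{|u^\top u'|>\rho\}\le6e^{-L}. \tag{15}$$

Let $\mathbb P_0$ be the product of the marginals of $a$ and $Y$, which does not depend on $u$. Put

$$Z_j=\mathbb E[H_j(a^\top u)\mid Y]=(R/\tau)^j\,\mathbb E[H_j(t/\tau)\mid Y].$$

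Since $\lambda_j\le1$, we have $\sum_{j\ge1}\mathbb EZ_j^2\le\gamma^2/\sigma^2$. The likelihood ratio of $(a,Y)$ with respect to $\mathbb P_0$ thus has the $L^2$ expansion

$$1+Z_1a^\top u+g_u,\qquad g_u=\sum_{j\ge2}Z_jH_j(a^\top u).$$

Moreover, $\mathbb E_0g_ug_{u'}=\sum_{j\ge2}(\mathbb EZ_j^2)(u^\top u')^j$. This is at most $8\lambda_*\rho^2$ when $|u^\top u'|\le\rho$, and at most $\gamma^2/\sigma^2$ always.

Suppose that (14) fails with $c$ small, and put $\eta=(32m)^{-1/2}$. Then $2L\lambda_1/s\le\eta^2$ and $16\lambda_*\rho^2\le\eta^2$. Let $\psi$ have mean zero and variance one under $\mathbb P_0$. Its mean under $u$ is $v^\top u+\mathbb E_0\psi g_u$, where $v=\mathbb E_0[\psi Z_1a]$ satisfies $\|v\|^2\le\lambda_1$. The random signs of $u$ give $\mathbb P\{|v^\top u|>\eta\}\le2e^{-L}$.

Let $\mathcal E$ be the set of $u$ with $\mathbb E_0\psi g_u>\eta$, and let $p$ be its probability. By Cauchy–Schwarz and (15),

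$$p^2\eta^2\le\left\|\mathbb E_u[\mathbf 1_{\mathcal E}\,g_u]\right\|_{L^2(\mathbb P_0)}^2\le\tfrac12p^2\eta^2+6e^{-L}\gamma^2/\sigma^2 .$$

The same holds for $-\psi$. By the choice of $L$, the mean of $\psi$ is at most $2\eta$ in magnitude for all but a fraction $1/(10q)$ of the vectors $u$.

Now compose a query with the map that generates a measurement. Let $\mu_0$ and $V_0$ be its mean and variance under $\mathbb P_0$, let $\mu'$ be its mean under $u$, and let $\mu$ be the mean of the original query. Then $|\mu-\mu'|\le1/(2m)$. If $\mu_0$ is not a permitted answer, then $|\mu-\mu_0|>1/m$ and

$$V_0\le\mu(1-\mu)+|\mu-\mu_0|<2m(\mu-\mu_0)^2\le8m(\mu'-\mu_0)^2 .$$

Thus $|\mu'-\mu_0|>2\eta\sqrt{V_0}$, which holds for at most a fraction $1/(10q)$ of the vectors $u$.

Let the oracle answer $\mu_0$ whenever permitted, and fix the coins of the algorithm. For at least $9/10$ of the vectors $u$, it then produces one and the same output. Any two unit vectors within $1/2$ of that output have inner product at least $1/2$. By (15), they form a set of probability at most $\sqrt6e^{-L/2}$. The success probability is therefore below $2/3$. □

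*Proof of Theorem 3.* For $\tau\ge1$ and $|y|\le1/2$, define

$$F_j(y)=\sum_{l\in\mathbb Z}H_j\big((y+l)/\tau\big)\,\phi_\tau(y+l).$$

Its $l$th Fourier coefficient has squared modulus $e^{-\omega_l}\omega_l^j/j!$, where $\omega_l=4\pi^2\tau^2l^2$. Using Parseval's identity and $(\omega/2)^j/j!\le e^{\omega/2}$, we obtain

$$F_0\ge0.99,\qquad\int F_j^2\le3\cdot2^je^{-2\pi^2\tau^2}\quad(j\ge1). \tag{16}$$

All integrals here are over $[-1/2,1/2]$.

*Known $\mathcal I$.* Take $x=\gamma u$ and $Y=(\mathcal M(t),\mathbf 1\{|t|>1/2\})$. Separating the two values of the flag and using $\phi_\tau\le0.4$ gives

$$\lambda_j=\int H_j(y/\tau)^2\phi_\tau+\int\frac{(F_j-H_j(y/\tau)\phi_\tau)^2}{F_0-\phi_\tau}\le3\int H_j(y/\tau)^2\phi_\tau+4\int F_j^2 .$$

The integral $\int H_j(y/\tau)^2\phi_\tau$ is at most $\tau^{-3}$ for $j=1$. It is at most $\tau^{-1}$ for every $j$, by Cramér's inequality $H_j(z)^2\le1.2\,e^{z^2/2}$. Hence (16) gives $\lambda_1\le C\gamma^{-3}$, and we may take $\lambda_*=C/\gamma$. Lemma 2 proves the first claim.

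*Comparators.* Take $R=\min\{\sqrt L,\gamma/2\}$ and $x=(\gamma/2,Ru,0)$, where $u$ is a normalized sign vector in $\mathbb R^{s-1}$. We apply Lemma 2 with both dimension and sparsity equal to $s-1$. The ADC input is $T+t$, where $T$ is $\gamma/2$ times the first entry of the row and $t$ is as in the lemma.

Let $Y$ contain $T$ and $\mathcal M(t)$, and let it also contain $t$ whenever $T$ is within $L$ of a threshold. This event is independent of $t$ and has probability at most $2KL/\gamma$. The variable $Y$ determines the folded value. It also determines the comparator outputs unless $|t|>L$, which has probability at most $2e^{-L/4}\le1/(2m)$.

If $R=\sqrt L$, then (16) gives

$$\lambda_j\le2KL/\gamma+\int F_j^2/F_0\le C2^jKL/\gamma .$$

Otherwise $\gamma\le2\sqrt L$, and the same final bound follows from $\lambda_j\le1$. Lemma 2 now gives $m\ge c\gamma s/(KL^3)$. □

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2020.

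[2] V. Shah and C. Hegde, "Sparse signal recovery from modulo observations," *EURASIP J. Adv. Signal Process.*, art. 15, 2021.

[3] O. Musa, P. Jung, and N. Goertz, "Generalized approximate message passing for unlimited sampling of sparse signals," in *Proc. IEEE GlobalSIP*, 2018.

[4] D. Prasanna, C. Sriram, and C. R. Murthy, "On the identifiability of sparse vectors from modulo compressed sensing measurements," *IEEE Signal Process. Lett.*, vol. 28, pp. 131–134, 2020.

[5] G. Joseph, "Noise-resilient unlimited sampling and recovery of sparse signals," in *Proc. IEEE ICASSP*, 2025.

[6] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054, 2025.

[7] J. N. Laska, P. T. Boufounos, M. A. Davenport, and R. G. Baraniuk, "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

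[8] S. Foucart and T. Needham, "Sparse recovery from saturated measurements," *Inf. Inference*, vol. 6, pp. 196–212, 2017.

[9] C. Daskalakis, D. Rohatgi, and M. Zampetakis, "Truncated linear regression in high dimensions," arXiv:2007.14539, 2020.

[10] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. ACM STOC*, 2021.

[11] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," in *Proc. IEEE FOCS*, 2022.

[12] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," arXiv:2106.10744, 2021.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

[14] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, vol. 14, 2013.

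[15] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, vol. 6, 2017.

[16] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013, arXiv:1104.1041.

[17] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," in *Proc. Innov. Comput. Sci.*, 2010.

[18] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[19] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," arXiv:1708.05932, 2017.

[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[21] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," in *Proc. COLT*, 2024.

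[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
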